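# Equilibrium Recovery from Structural Shocks in a Two-Valued Social-Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

When a structural shock destroys the action that a population has been exploiting, somebody must find a replacement, and every agent can hope to copy it from somebody else. We ask how much this temptation delays recovery under the observation rule of the Cultaptation game. In our model there are infinitely many actions, each good with probability $p$ and otherwise worthless. Values do not change again, and agents exploit only good actions. For $N$ long-lived agents who start searching together, we prove the following:

1. Every symmetric Nash equilibrium recovers within twice the optimal expected time, plus 11 rounds. This holds for all $N\ge2$ and all $p$, and the factor 2 cannot be improved.
2. For small $p$ there is a threshold at $N=\sqrt{2/p}+O(1)$. Above it, the only symmetric equilibrium is a cycle in which everyone innovates twice and then observes twice. Below it, this cycle is not an equilibrium.

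Both conclusions hold for asymmetric equilibria with weaker constants. We also give a condition under which the cycle survives death and birth for a given number of rounds, provided that agents know the round number. Finally, we show that two rounds of uncertainty about the starting time can slow every symmetric equilibrium by an arbitrarily large factor.

**Keywords:** Social Learning, Cultaptation, Structural Shocks, Price of Anarchy

## 1 Introduction

In the Cultaptation game [12], an agent spends each round innovating, observing, or exploiting an action that it knows. Carr, Raboin, Parker and Nau [2] computed near-equilibrium strategies for small instances, and simulated their response to a *structural shock*, a sudden change in the value of a widely used action. They hypothesized that good strategies answer a shock by turning to innovation. They also raised the possibility that their equilibrium is unique.

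This leaves a question that simulations of particular strategies cannot settle. *How quickly must a self-interested population recover from a shock?* If free riding leaves the search to a few volunteers, then adding agents will eventually stop helping. We show that this does not happen in the two-valued recovery game of Section 2. Our results are as follows.

1. **A unique, periodic equilibrium (Section 7.2).** We locate, to within an additive constant for small $p$, the population size at which "innovate twice, observe twice" becomes an equilibrium. Just past that size it is already the only symmetric equilibrium.

2. **A tight bound on the cost of free riding (Section 7.2).** Let $\nu=1-(1-p)^N$. No strategy profile has expected recovery time below $1/\nu$, and no symmetric equilibrium has expected recovery time above $2/\nu+11$.

   *Generalizability:* Section 7.3 proves uniqueness and a constant-factor bound for all Nash equilibria, with constants that are not sharp.

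3. **Death and birth (Section 8).** Suppose that agents die and are replaced, know the round number, and maximize the expected per-round utility (EPRU) of [2]. An explicit inequality then forces the four-round cycle up to a given horizon, except that very young agents may observe more often.

4. **The role of timing (Section 9).** If starting times are uncertain by one round, sufficiently large populations still have a fast periodic equilibrium when $p$ is small. If they are uncertain by two rounds, every symmetric equilibrium needs at least $1/\sqrt{13p}$ rounds, however large $N$ is.

## 2 The Recovery Game

There are $N\ge2$ agents. In round 0 a shock makes their shared action worthless, and they all notice. An agent is *informed* once it knows a good action. Nobody is informed at the start of round 1.

**Exploitation.** An agent that becomes informed exploits its good action in every later round, earning 1 per round. Worthless actions are never exploited, so they cannot be used to signal or to mislead.

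**Innovation.** An uninformed agent may play Inv. It finds a good action with probability $p\in(0,1)$, independently of everything else.

**Observation.** An uninformed agent may instead play Obs. As in Cultaptation, this samples one of the other agents who exploited in the previous round. It therefore succeeds exactly when some other agent exploited a good action in that round.

Let $T$ be the round in which an agent becomes informed. Each agent minimizes its *recovery time* $E[T]$, which is its expected loss of payoff. Agents do not die, except in Section 8.

We write $s_{\rm cyc}$ for the strategy that repeats Inv, Inv, Obs, Obs until the agent is informed.

## 3 Motivating Discussion

This section is informal. A discovery made in round $t$ is exploited in round $t+1$ and can be observed in round $t+2$. Observation is thus useless in rounds 1 and 2, so everyone innovates. This makes observation attractive in rounds 3 and 4. But if everyone observes in those rounds and sees nothing, then observation is useless again in rounds 5 and 6.

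When $Np$ is small, the cycle takes about $2/(Np)$ rounds to recover. Observing in round 3 saves one round with probability about $Np$. Innovating instead saves the whole remaining wait with probability $p$. So we expect the cycle to be an equilibrium when $N^2p>2$.

This calculation does not exclude other equilibria. An agent who expects a long wait may innovate in round 3. That gives the others a reason to observe in round 5, and the resulting free riding might justify the expectation. Ruling out such self-fulfilling pessimism is the main step of our proof.

**Example 1** Let $p=0.01$. By Theorem 1 below, $s_{\rm cyc}$ is not an equilibrium for $N\le14$, and it is the only symmetric equilibrium for $N\ge20$. With $N=100$ its recovery time is about 3.85 rounds. A lone agent needs 100.

## 4 Related Work

### 4.1 Social Learning

Rogers [13] showed that imitation need not raise equilibrium fitness. Later work identified circumstances in which it does [1, 3]. Nakayama, Hisakado and Mori [9] found the equilibrium of a restless-bandit game in which each agent chooses a fixed probability of copying. Nunn et al. [11] obtained diminishing returns to community size under prescribed rules for innovating and assimilating. Our agents may choose any schedule of moves.

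The implementation of Carr et al. [2] approximates the distribution of observations by one that is constant in time. Such an approximation cannot represent our equilibrium, in which observation is useless in two rounds out of four.

### 4.2 Related Games and Techniques

Free riding is central to strategic experimentation [6]. Hörner, Klein and Rady [5] overcome it through punishments when play is public. Marlats and Ménager [8] study two players who pay to observe each other.

The closest work is that of Gordon, Marlats and Ménager [4]. They showed that a delay in learning of a partner's success makes teams alternate between full effort and none, and the idea that delay produces cycles is theirs. In their model news arrives automatically and effort has an exogenous cost. In ours, searching and observing compete for the same round, so the cost of each is determined by the equilibrium. Our contributions are the resulting uniqueness threshold, the tight efficiency bound valid on both sides of it, and the results of Sections 8 and 9.

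The best-response problem resembles dynamic lot sizing [14], with observations in the role of orders. The fragility of coordination under unsynchronized clocks was shown, in a different game, by Morris [7].

## 5 Formal Model

| Symbol | Meaning |
|---|---|
| $q$, $Q$ | $1-p$ and $q^{N-1}$ |
| $\nu$ | $1-q^N$, the probability that at least one of $N$ innovations succeeds |
| $N_e$ | $\nu/p$, the *effective population size* |
| $\kappa$ | $\sqrt{2/p}$ |

*Table 1: Notation.*

Note that $N-N^2p/2\le N_e\le N$ and $q(1-Q)=p(N_e-1)$.

### 5.1 Strategy Representation

An uninformed agent has seen only failures. A pure strategy is therefore a *plan* $a\in\{\text{Inv},\text{Obs}\}^{\mathbb N}$, followed until the agent is informed. A *strategy* is a probability distribution over plans. Let $n(t)$ count the plan's innovations in rounds $1,\dots,t$. Let $\ell(t)$ be the last of those rounds in which it observes, or 0 if there is none.

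For agent $j$, put $S_j(t)=E[q^{n(t)}]$, with $S_j(t)=1$ for $t\le0$. Define its *effort* $z_t^j\in[0,1]$ by
$$S_j(t)=q^{z_t^j}S_j(t-1).$$
The effort is 0 exactly when $j$'s plan almost surely does not innovate in round $t$. If the plan almost surely innovates at least once in a block of consecutive rounds, then the efforts in that block sum to at least 1.

### 5.2 Evaluating Strategies

Fix an agent $\alpha$, and put
$$G_t=\prod_{j\ne\alpha}S_j(t-2),\qquad \gamma_t=G_t/G_{t-1},\qquad \lambda_t=1-\gamma_t .$$

**Lemma 1** *For each plan of $\alpha$, the probability $f_t=P(T>t)$ is*
$$f_t=q^{n(t)}G_{\ell(t)}.\tag{1}$$

*Proof.* Draw all plans and innovation outcomes in advance. Let $D_j$ be the first round in which $j$'s plan calls for an innovation that would succeed. If $D_j\le\ell(t)-2$ for some $j\neq\alpha$, then $j$ exploits in round $\ell(t)-1$, so $T\le t$. If $D_\alpha\le t$, then again $T\le t$. Otherwise nobody is informed by round $\ell(t)-2$, and all of $\alpha$'s first $t$ moves fail. The $D_j$ are independent, which gives (1). □

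The recovery time is $\sum_{t\ge0}f_t$. We will use three benchmarks.

**Proposition 1** *Every recovery time is at least $1/\nu$. Some symmetric profile has recovery time at most $1/\nu+3/\sqrt\nu+3$. If everyone uses $s_{\rm cyc}$, the recovery time is*
$$\frac{1+q+q^2+q^{N+1}}{\nu\,(1+q^N)}\le\frac2\nu+1.\tag{2}$$

*Proof.* With probability at least $q^{Nt}$, nothing is discovered in $t$ rounds. Summing over $t$ gives the first claim.

For the second, let $m=\lceil\nu^{-1/2}\rceil$, and let everyone observe exactly in the rounds divisible by $m+2$. Then $f_{j(m+2)}\le(1-\nu)^{jm}$. The recovery time is at most
$$\frac{m+2}{1-(1-\nu)^m}\le(m+2)\Big(1+\frac1{m\nu}\Big)\le\frac1\nu+\frac3{\sqrt\nu}+3.$$

Under $s_{\rm cyc}$, the values $f_0,\dots,f_3$ are $1,q,q^2,q^{N+1}$, and $f_{t+4}=q^{2N}f_t$. This gives (2). □

**Proposition 2** *A symmetric Nash equilibrium exists.*

The proof is in Appendix A.

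## 6 Analysis of Best Responses

This section uses only Equation 1 and the fact that $G$ is positive and nonincreasing with $G_0=1$. Call a plan *optimal* if it minimizes $\sum f_t$. In an equilibrium, almost every plan drawn is optimal.

Define the *remaining time* of an agent who has seen all news available in round $t$:
$$R_t=\min_a\sum_{u\ge t}q^{n(u)-n(t)}\,\frac{G_{\max(t,\ell(u))}}{G_t}.$$
The minimum exists because the sum is lower semicontinuous on the compact space of plans. The optimal recovery time is $R_0$. Since the agent can always innovate, $1\le R_t\le1/p$. Continuing with Obs, or with Inv and then Obs, gives
$$R_t\le1+\gamma_{t+1}R_{t+1},\tag{3}$$
$$R_t\le1+q+q\gamma_{t+1}\gamma_{t+2}R_{t+2}.\tag{4}$$
If an optimal plan has $\ell(t)=t$, its later moves attain $R_t$. If it also observes in round $t+1$, then (3) is an equality.

**Lemma 2** *For $t\ge1$ we have $R_{t-1}-1\ge q\gamma_tR_t$. If some optimal plan innovates in round $t$, then $p(R_{t-1}-1)\ge q\lambda_t$.*

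*Proof.* Call $q^{-n(t-1)}\sum_{u\ge t}f_u$ the *tail* of a plan. Put $X=G_tR_t$ and $Y=q(G_{t-1}-G_t)$. Whatever the earlier moves, the least tail after observing in round $t$ is $X$. Innovating gives a tail of at least $qG_{t-1}+qG_t(R_t-1)=Y+qX$. Hence
$$G_{t-1}(R_{t-1}-1)\ge\min(X,\,Y+qX)\ge qX.$$
If an optimal plan innovates in round $t$, then $Y+qX\le X$. So $X\ge Y/p$, and the minimum is at least $Y+qY/p=Y/p$. □

**Lemma 3**

(a) *If an optimal plan observes in round $t$, then $G_t<G_{\ell(t-1)}$.*

(b) *If an optimal plan observes in rounds $t$ and $t+1$, then $1/\gamma_t\ge1+p(R_t-1)/2$.*

(c) *If (3) is an equality at both $t$ and $t+1$, then $p(R_t-1)\le q\lambda_{t+1}$.*

*Proof.* (a) Otherwise, innovating in round $t$ would multiply every $f_u$ with $u\ge t$ by $q$.

(b) Write $\gamma=\gamma_t$ and $W=R_t-1=\gamma_{t+1}R_{t+1}$. If $\ell(t-1)=t-1$, then (4) gives $1+\gamma(1+W)=R_{t-1}\le1+q+q\gamma W$. Thus $\gamma(1+pW)\le q$, which suffices.

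Otherwise the plan innovates in round $t-1$. Put $\beta=G_{t-1}/G_{\ell(t-2)}$. We compare three choices in rounds $t-1$ and $t$, keeping all other moves fixed.

| Moves | $\sum_{u\ge t-1}f_u/f_{t-2}$ |
|---|---|
| Inv, Obs | $q+q\beta\gamma+q\beta\gamma W$ |
| Obs, Inv | $\beta+q\beta+q\beta\gamma W$ |
| Inv, Inv | $q+q^2+q^2\beta\gamma W$ |

The first row is optimal. Comparison with the second gives $q\le\beta(1+q(1-\gamma))\le\beta(2-\gamma)$. Comparison with the third gives $\beta\gamma(1+pW)\le q$. Together these yield $\gamma(2+pW)\le2$.

(c) The two equalities give $\gamma_{t+1}\gamma_{t+2}R_{t+2}=R_t-1-\gamma_{t+1}$. Substitute this into (4). □

## 7 Equilibria

### 7.1 Bounding the Remaining Time

Fix a symmetric equilibrium with efforts $z_t$. Put $\Lambda=\ln(1/Q)\ge(N-1)p$, so that $\gamma_t=e^{-\Lambda z_{t-2}}$.

Call round $s\ge1$ *slack* if $z_s+z_{s+1}<1$. In that case some optimal plan observes in both $s$ and $s+1$. Lemmas 2 and 3, together with $q(1-Q)=p(N_e-1)$, give three facts:

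- **(F1)** If $s$ is slack, then $\Lambda z_{s-2}\ge\ln\big(1+p(R_s-1)/2\big)$.
- **(F2)** If $s$ and $s+1$ are both slack, then $R_s\le N_e$.
- **(F3)** If $z_{s-1}=1$ and $z_{s+1}>0$, then $R_s\ge N_e$.

So when the remaining time is long, slack rounds are isolated, and each is preceded by substantial effort. This bounds the average effort from below.

**Lemma 4** *Let $0<\zeta\le1/2$ and $1\le b\le c$, with $z_b\ge\zeta$. Suppose that for each slack $s$ with $b<s<c$, we have $z_{s-2}\ge\zeta$ and $s-1$ is not slack. Then $\sum_{s=b}^cz_s\ge\zeta(c-b)$. If also $z_c\ge\zeta$, the sum is at least $\zeta(c-b+1)$.*

*Proof.* Call $s$ *low* if $z_s<\zeta$. Pair each low $s$ strictly between $b$ and $c$ with $s-1$ if $s$ is slack, and with $s+1$ otherwise. Each pair has total effort at least $1\ge2\zeta$, so no partner is low. Two low rounds could share a partner only if they were $s-2$ and $s$ with $s$ slack, which the hypothesis excludes. The pairs are therefore disjoint. Every unpaired round, except possibly $c$, has effort at least $\zeta$. □

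The next lemma rules out self-fulfilling pessimism. A long remaining time forces high effort. With high effort, the remaining time can be long now only if it is longer still later, and this eventually contradicts $R_t\le1/p$.

**Lemma 5** *No $\tau\ge2$ with $z_{\tau-1}=1$ satisfies either of the following:*

(a) $R_\tau>\max\{N_e+1,\ \kappa+4,\ 2/(Np)+3\}$;

(b) *$R_\tau\ge N_e>\kappa+4$, and $\tau$ and $\tau+1$ are not both slack.*

*Proof.* Suppose that one of them holds. Put
$$B=R_\tau-3,\qquad \zeta=\min\Big\{\frac12,\ \frac{\ln(1+pB/2)}\Lambda\Big\},\qquad g=B\Big(\Lambda\zeta+\frac p2\Big)-1 .$$
Since $B>\kappa+1$, we have $pB(B-1)>2$. Using $\ln(1+x)\ge x/(1+x)$, we get $B\ln(1+pB/2)>1$. In case (a) we also have $B(\Lambda+p)\ge BNp>2$, so $g>0$. In case (b) we have $\Lambda\ge(N_e-1)p>\kappa p$, so $B\Lambda>2$. Hence $B\Lambda\zeta>1$ in case (b), and again $g>0$.

We prove by induction that for all $t\ge\tau$,
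$$R_t\ge R_\tau-1+g\max(0,\,t-\tau-1),\quad\text{and $t,\ t+1$ are not both slack.}\tag{5}$$
This contradicts $R_t\le1/p$. For $t=\tau$, statement (5) follows from (F2) in case (a), and from the hypothesis in case (b).

Let $t=\tau+m$ with $m\ge1$. By induction, $R_u-2\ge B$ for $\tau\le u<t$. For these $u$, inequalities (3) and (4) give
$$R_{u+1}\ge(R_u-1)e^{\Lambda z_{u-1}}\ge R_u-1+B\Lambda z_{u-1},$$
$$R_{u+2}\ge(R_u-2)q^{-1}e^{\Lambda(z_{u-1}+z_u)}\ge R_u-2+Bp+B\Lambda(z_{u-1}+z_u).$$
Going from $\tau$ to $t$ in $\lfloor m/2\rfloor$ double steps and at most one single step, we obtain
$$R_t\ge R_\tau-m+Bp\lfloor m/2\rfloor+B\Lambda\sum_{s=\tau-1}^{t-2}z_s.\tag{6}$$

Lemma 4 applies to this sum. Indeed, let $s$ be slack with $\tau\le s<t-2$. Then $z_{s-2}\ge\zeta$ by (F1). Also $s-1$ is not slack, either by induction or because $z_{\tau-1}=1$. So the sum is at least $\zeta(m-1)$. Since $\lfloor m/2\rfloor\ge(m-1)/2$, inequality (6) gives $R_t\ge R_\tau-1+g(m-1)$.

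Now suppose that $t$ and $t+1$ are both slack, so that $R_t\le N_e$ by (F2). In case (a) this contradicts $R_t\ge R_\tau-1>N_e$. In case (b), (F1) gives $z_{t-2}\ge\zeta$, so the sum in (6) is at least $\zeta m$. Then $R_t\ge R_\tau+(B\Lambda\zeta-1)m>N_e$, again a contradiction. This proves (5). □

### 7.2 Uniqueness and the Price of Anarchy

**Theorem 1** *In the recovery game, if $N_e>\kappa+4$, then $s_{\rm cyc}$ is the unique symmetric Nash equilibrium. If $N_e\le\kappa-1$, then $s_{\rm cyc}$ is not an equilibrium.*

*Proof.* Let $N_e>\kappa+4$. Suppose that a symmetric equilibrium agrees with $s_{\rm cyc}$ for the first $4k$ rounds, where $k\ge0$. We show that it agrees for four more.

- Since $G_{4k+2}=G_{4k}$ and $\ell(4k)=4k$, Lemma 3(a) gives $z_{4k+1}=z_{4k+2}=1$.
- If $z_{4k+3}>0$, then $R_{4k+2}\ge N_e$ by (F3). Round $4k+2$ is not slack, so this contradicts Lemma 5(b). Hence $z_{4k+3}=0$.
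- It follows that $G_{4k+5}=G_{4k+4}$, so round $4k+4$ is not slack, by Lemma 3(a). If $z_{4k+4}>0$, then (F3) contradicts Lemma 5(b) with $\tau=4k+3$. Hence $z_{4k+4}=0$.

Thus every symmetric equilibrium equals $s_{\rm cyc}$, and one exists by Proposition 2.

Conversely, suppose that $s_{\rm cyc}$ is an equilibrium. Since $G_2=G_0$, its moves after round 2 attain $R_2$. So (3) is an equality at $t=2$ and $t=3$, and Lemma 3(c) gives $R_2\le N_e$. With $y=q^N$,
$$R_2=\frac{1+Q+Q^2+qQ^2}{1-y^2}\ge\frac{1+y+2y^2}{1-y^2}=\frac2\nu-\frac{1+2y}{1+y}\ge\frac{\kappa^2}{N_e}-\frac32 .$$
Therefore $(N_e+1)^2>N_e^2+\frac32N_e\ge\kappa^2$, so $N_e>\kappa-1$. □

Recall that $N_e$ increases with $N$, and that $N-N^2/\kappa^2\le N_e\le N$. As $p\to0$, both thresholds are therefore at $N=\sqrt{2/p}+O(1)$.

**Theorem 2** *For all $N\ge2$ and $p\in(0,1)$, every symmetric Nash equilibrium of the recovery game has recovery time at most $2/\nu+11$. If $Np\to0$ and $N\sqrt p\to\infty$, the ratio of this recovery time to the best achievable one tends to 2.*

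*Proof.* If $N_e>\kappa+4$, use Theorem 1 and (2). Otherwise
$$\frac2\nu=\frac{\kappa^2}{N_e}\ge\frac{\kappa^2}{\kappa+4}\ge\kappa-4.$$
We have $z_1=1$ by Lemma 3(a), so Lemma 5(a) applies with $\tau=2$. Since $Np\ge\nu$, it gives
$$R_0\le R_2+2\le\max\{\kappa+7,\ 2/(Np)+5\}\le2/\nu+11 .$$

In the stated limit, $\nu\to0$ and eventually $N_e>\kappa+4$. By Theorem 1 and Proposition 1, the equilibrium recovery time is $(2+o(1))/\nu$ and the optimum is $(1+o(1))/\nu$. □

### 7.3 Asymmetric Equilibria

A population might instead divide into innovators and observers. This too can cost only a constant factor. We have not tried to optimize the constants.

**Theorem 3** *In every Nash equilibrium of the recovery game, each agent's recovery time is at most $6400/\nu$. If $N_e>80/\sqrt p$, the only Nash equilibrium is for everyone to use $s_{\rm cyc}$.*

*Proof.* Put $M=\lceil\max\{p^{-1/2},1/(Np)\}\rceil$, $L=8M$ and $\rho=\ln(1/q)$, so that $p\le\rho\le p/q$. We first show that every agent has $R_t\le5L$ for all $t$. If $\rho L>1/4$, this follows from $R_t\le1/p\le1+1/\rho$. So assume $\rho L\le1/4$.

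Let $Z_s=\sum_jz_s^j$. We claim that $\rho\sum_{s=r+1}^{r+L}Z_s>1/2$ for every $r\ge0$. Suppose that this fails for some $r$. For every agent and $r+2\le u\le r+4M+2$, each of the first $4M+1$ terms defining $R_u$ is at least $e^{-1/8}e^{-1/2}>1/2$. Hence $R_u>2M$.

Divide rounds $r+1,\dots,r+4M$ into $M$ blocks $\{s,\dots,s+3\}$. If every agent's plan almost surely innovates in one of $s+1,s+2,s+3$, the block has total effort at least $N$. Otherwise some agent has an optimal plan that observes in all three rounds. For that agent, Lemma 3(c) gives
$$p(2M-1)\le q\lambda_{s+2}\le q\rho Z_s\le pZ_s,$$
so the block has total effort at least $M$. Thus $\rho\sum Z_s\ge pM\min(N,M)\ge1$, a contradiction. This proves the claim.

One agent contributes at most $\rho L\le1/4$ to the sum in the claim. So every agent has $G_{t+L}\le e^{-1/4}G_t$ for $t\ge2$. Always observing then gives
$$R_t\le2+\frac{L}{1-e^{-1/4}}\le5L .$$

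Now $5L\le80\max\{p^{-1/2},1/(Np)\}$. If $N_e\le80/\sqrt p$, this is at most $6400/\nu$. If $N_e>80/\sqrt p$, it is at most $80/\sqrt p<N_e$. In the latter case, suppose that everyone has followed the cycle for $4k$ rounds. Lemma 3(a) forces innovation in the next two rounds. Then $q\lambda_t=p(N_e-1)$ for $t=4k+3$ and $t=4k+4$, so Lemma 2 forces observation in those rounds. Hence everyone uses $s_{\rm cyc}$, and (2) applies. This profile is an equilibrium by Theorem 1. □

## 8 Accounting for Death and Birth

We now restore turnover. There are $N$ slots. After each round, each agent dies independently with probability $d\in(0,1)$, and an uninformed newborn takes its slot. Each pair of a slot and a birth round is a separate player, and all players know the round number. The original agents count as born in round 1.

By [2, Equation 11 and Proposition 2], exploiting value 1 at age $r$ contributes $d\sum_{j\ge r}(1-d)^{j-1}/j$ to EPRU, where probabilities are computed as though the agent stays alive. Let $w_t$ be this weight at the agent's age in round $t+1$. Maximizing EPRU then means minimizing $\sum_tw_tf_t$. We use only the fact that $0<w_{t+1}\le(1-d)w_t$.

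**Theorem 4** *In the recovery game with turnover, put $h=(1-d)^4$, and suppose that the horizon $H$ satisfies*
$$(1-pqh)^{N-1}+(1-h)^{N-1}q^{-NH}<\frac{qd}{qd+p}.\tag{7}$$
*Then in every Nash equilibrium, almost surely, the following hold in all rounds up to $H$.*

(a) *In rounds $4k+1$ and $4k+2$, every uninformed agent born by round $\max(1,4k-1)$ innovates.*

(b) *In rounds $4k+3$ and $4k+4$, every uninformed agent observes.*

*Proof.* We show by induction on the round $t\le H$ that the plans almost surely prescribe these moves. Fix an agent $\alpha$ born by round $t$. Until $\alpha$ is informed it has no effect on the others. We may therefore compute probabilities in the process where $\alpha$ stays alive and never exploits.

Let $V_u$ be the event that another agent exploits a good action in round $u-1$. Then $f_u$ is $q^{n(u)}$ times the probability that $V_s$ fails at all of $\alpha$'s observation rounds $s\le u$. In particular $f_u>0$.

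Write $4k<t\le4k+4$ and $r=\max(1,4k-1)$. Let $C$ be the event that $V_{4k-1}$ and $V_{4k}$ both fail, or the sure event if $k=0$. By induction, nobody innovates in rounds $4k-1$ and $4k$. So on $C$, the events $V_{4k+1}$ and $V_{4k+2}$ also fail.

(a) If $\alpha$ was born by round $r$ and is still uninformed, then its observations have established $C$. Replacing an observation in round $t$ by an innovation would multiply every $f_u$ with $u\ge t$ by $q$.

(b) Consider a plan that innovates in round $t$. Let $A$ be the event that $V_s$ fails at all of its earlier observation rounds, and put $\gamma=P(V_t^c\mid A)$. We first bound $\gamma$, using three estimates.

- With probability at least $q^{NH}$, all innovations in the first $H$ rounds fail. So $P(A)\ge q^{NH}$.
- If $C$ fails, let $u\in\{4k-1,4k\}$ be the first of these rounds for which $V_u$ holds. The occupants of the other $N-1$ slots are all informed after round $u$. Each survives to round $t-1$ independently, with probability at least $h$. So $P(V_t^c\cap C^c)\le(1-h)^{N-1}$.
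- On $C$, condition on all plans and on the history up to the start of round $r$. No observation succeeds in rounds $r,\dots,4k+2$, so the slots exploit independently through round $4k+3$. The only further information in $A$ can be that no slot exploits in round $t-2$. In each of the other $N-1$ slots, with probability at least $pqh$, the round-$r$ occupant survives to round $t-1$ and first succeeds in round $t-2$. That slot then exploits in round $t-1$ but not in round $t-2$. So $P(V_t^c\mid A\cap C)\le(1-pqh)^{N-1}$.

Hence $\gamma$ is at most the left side of (7).

Replace the innovation in round $t$ by an observation, and call the new probabilities $f'_u$. We have $f_t=qf_{t-1}$ and $f'_t=\gamma f_{t-1}$. For $u>t$ we have $f_u\ge qf'_u$, so $f'_u-f_u\le pf'_u\le p\gamma f_{t-1}$. The objective therefore changes by at most
$$w_tf_{t-1}\Big(\gamma-q+p\gamma\frac{1-d}d\Big)=w_tf_{t-1}\Big(\gamma\,\frac{qd+p}d-q\Big)<0 .$$
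So the plan was not optimal. □

**Example 2** Take the tournament values $N=100$ and $d=0.02$, with $p=0.01$ and $H=200$. The left side of (7) is below 0.41 and the right side is above 0.66. More generally, whenever $q^H>1-h$, inequality (7) holds for all sufficiently large $N$.

## 9 Uncertain Timing

We return to agents who do not die, but no longer let them start together. Each agent has an independent delay $\delta$, uniform on $\{0,\dots,J\}$ and unknown to it. It is idle during the delay, and makes its $t$-th move in round $t+\delta$. We count recovery time in the agent's own moves.

Suppose that the other agents use a common strategy, with $S(t)=E[q^{n(t)}]$. Put
$$\bar S(r)=\frac1{J+1}\sum_{\delta=0}^JS(r-\delta),\qquad F(r)=\bar S(r)^{N-1},\qquad G_t=\frac1{J+1}\sum_{\delta=0}^JF(t+\delta-2).$$
For $J\le2$ we have $G_0=1$. Conditioning on the agent's own delay in the proof of Lemma 1 gives (1) with this $G$. So Section 6 applies, and so does the proof of Proposition 2.

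**Theorem 5** *Consider the recovery game with delays.*

(a) *Let $J=1$ and $U=(1-p/2)^{N-1}$. If $q(1-U)^2\ge8p$, then repeating Inv, Obs, Obs, Obs is a symmetric equilibrium, with recovery time at most $4/(1-Q)$.*

(b) *Let $J=2$. For every $N\ge2$, every symmetric equilibrium has recovery time at least $1/\sqrt{13p}$.*

*Proof.* (a) Against this strategy, $G_0,\dots,G_3$ are $1,\ 1,\ (1+U)/2,\ (U+Q)/2$, and $G_{t+4}=QG_t$. Since $Q\le U^2$, we have $\lambda_t\ge(1-U)/2$ unless $t\equiv1\pmod4$, in which case $\lambda_t=0$. Always observing gives $R_t\le4/(1-Q)\le4/(1-U)$. By Lemma 2, an optimal plan observes whenever $t\not\equiv1\pmod4$. By Lemma 3(a), it innovates otherwise.

(b) Put $K=R_0$, and suppose that $13pK^2<1$. Put $\eta=p+12pK$ and $\epsilon=pK/q$. Then $\eta K<1$, so $\eta<1$ and $\epsilon<1/12$. We show by induction that
$$R_t\le R_{t-1}-(1-\eta K)\quad\text{for all } t\ge1,$$
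which contradicts $R_t\ge1$.

Assume that $R_0,\dots,R_{t-1}\le K$. We claim that $\lambda_t\le12\epsilon$. Let $s\le t$ be the last move at which the strategy innovates with positive probability. If there is none, then $\lambda_t=0$. Otherwise Lemma 2 gives $\lambda_s\le\epsilon$. Now $G_{s-1}-G_s=(F(s-3)-F(s))/3$ and $G_{s-1}\le F(s-3)$. Hence $F(s)\ge(1-3\epsilon)F(s-3)$.

Put $x=1-S(s)/\bar S(s-3)\in[0,1)$. Since $S$ is nonincreasing,
$$\bar S(s)\le\frac{S(s)+2\bar S(s-3)}3=\Big(1-\frac x3\Big)\bar S(s-3).$$
So $1-3\epsilon\le e^{-(N-1)x/3}$, which gives $(N-1)x\le9\epsilon/(1-3\epsilon)\le12\epsilon$. Since $S(t)=S(s)$, we have $G_t\ge S(s)^{N-1}$. Also $G_{t-1}\le F(s-3)$. Thus $\gamma_t\ge(1-x)^{N-1}\ge1-12\epsilon$, proving the claim.

Consequently $q\gamma_t\ge1-\eta$, and Lemma 2 gives
$$R_t\le\frac{R_{t-1}-1}{1-\eta}=R_{t-1}-\frac{1-\eta R_{t-1}}{1-\eta}\le R_{t-1}-(1-\eta K).\qquad\square$$

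If $N\ge1/p$, Theorem 2 bounds the recovery time without delays by 15 rounds. Two rounds of uncertainty therefore cost an unbounded factor as $p\to0$.

## 10 Conclusion

### 10.1 Properties of the Recovery Game

A shared shock gives the population a common clock. Because observation lags discovery, that clock identifies rounds in which there is nothing to copy, and self-interested agents use those rounds to search. As a result, equilibrium recovery takes $\Theta(1+1/(Np))$ rounds at every population size.

In this game, the hypothesis of Carr et al. that good strategies innovate after a shock takes an exact form. Above the threshold, all agents innovate together in half of the rounds. The symmetric equilibrium is then unique, but it can take twice as long as coordinated play.

### 10.2 Future Work

We do not know whether the factor 2 and the threshold $\sqrt{2/p}$ hold for asymmetric equilibria. Our results also do not cover the full Cultaptation game. There, agents may hold mediocre actions that are worth exploiting, discarded actions may regain value, and newborns do not know the round number. Each of these may weaken the cycle. On the other hand, exploiting a worthless action might serve as a signal that restores a common clock, and it would be interesting to know whether such signals arise in equilibrium.

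## A Proof of Proposition 2

Write $\mathrm{Cost}(\sigma',\sigma)$ for the recovery time of $\sigma'$ when all other agents use $\sigma$. Let $\mathrm{Cost}_m$ be the same sum restricted to $t\le m$. It depends continuously on the distributions of the first $m$ moves.

Every finite symmetric game has a symmetric equilibrium in mixed strategies [10]. Let $\sigma_k$ be one for $\mathrm{Cost}_k$, extended by innovating forever. Pass to a subsequence along which the distribution of every finite prefix converges, and let $\sigma$ be the limit.

Let $a$ be a plan that eventually always innovates. Its probabilities satisfy $f_t\le q^{n(t)}$, and this bound is summable. So $\mathrm{Cost}(a,\sigma_k)\to\mathrm{Cost}(a,\sigma)$ by dominated convergence. For each $m$,
$$\mathrm{Cost}_m(\sigma,\sigma)=\lim_k\mathrm{Cost}_m(\sigma_k,\sigma_k)\le\liminf_k\mathrm{Cost}_k(a,\sigma_k)\le\mathrm{Cost}(a,\sigma).$$
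Hence $\mathrm{Cost}(\sigma,\sigma)\le\mathrm{Cost}(a,\sigma)$.

Now take any plan with finite cost against $\sigma$. Switching it to permanent innovation after round $t$ gives cost $\sum_{u<t}f_u+f_t/p$, which tends to the original cost as $t\to\infty$. So no plan improves on $\sigma$. □
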